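# Obvious manipulations, consistency, and the Walrasian rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the division of two or more commodities among agents with smooth, convex, monotone preferences and interior demands. The domain may be any that contains the CES preferences and is closed under changes of units. For rules that are continuous in the endowment and independent of units, we show that *efficiency*, *symmetry*, *consistency*, and (worst-case) *non-obvious manipulability* force the Walrasian rule from equal division, provided some report assures an agent of a nonzero bundle. No axiom compares outcomes with equal division. Such a rule exists only if all preferences in the domain obey the law of demand for relative price changes, and it exists if they all obey it strictly.

*JEL classification:* D51, D63, D82.

*Keywords:* obvious manipulations, consistency, Walrasian rule, equal incomes, law of demand.

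## 1 Introduction

A bundle of infinitely divisible commodities is to be shared by a group of agents whose preferences are monotone and convex. A *rule* assigns an allocation to each such problem. The best known one is the *Walrasian rule from equal division*, which gives all agents the same income and lets them spend it at market-clearing prices.

With one commodity and single-peaked preferences, incentives identify the rule to be used: efficiency, symmetry, and strategy-proofness characterize the uniform rule (Sprumont, 1991; Ching, 1994). With several commodities and monotone preferences, the same three properties are incompatible (Serizawa, 2002, in a line of work begun by Hurwicz, 1972). Strategy-proofness does lead to Walrasian allocations when there is a continuum of agents (Hammond, 1979; Champsaur and Laroque, 1981).

Troyan and Morrill (2020) propose excluding only *obvious* manipulations. We use the version of Arribillaga and Bonifacio (2023, 2024), in which a manipulation is obvious if it improves on truth-telling in the worst case. This requirement is permissive. In cake-cutting, for instance, every proportional direct rule passes the worst-case test (Ortega and Segal-Halevi, 2022).

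Arribillaga and Bonifacio (2024) show that it becomes decisive when joined with *consistency*, which asks that a rule confirm its recommendation after some agents depart with their shares. In the single-peaked model, these two properties, efficiency, and the *equal division guarantee* characterize the uniform rule. Their guarantee supplies a report that secures exactly equal division, and every manipulation in their proof uses that report. It is therefore natural to ask whether non-obvious manipulability and consistency can select a rule when no such report is supplied, and whether they can do so in the classical model, where strategy-proofness fails.

We show that they can. We replace the equal division guarantee by symmetry and a *minimal guarantee*: there is some report with which an agent never ends up with nothing. We consider rules that are continuous in the endowment and independent of units of measurement. The domain is any set of smooth preferences with interior demands that contains the CES family and is closed under changes of units. Theorem 1 says that efficiency, symmetry, the minimal guarantee, consistency, and non-obvious manipulability then leave only the Walrasian rule from equal division.

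The axioms also force equilibrium to be unique. Theorem 2 uses this to locate the domains on which they are compatible: the law of demand for relative price changes is necessary, and its strict form is sufficient. On the homothetic domain we obtain a characterization of the rule that maximizes the Nash product. On the full domain we obtain an impossibility.

Non-obvious manipulability restricts a rule only at worst cases, so the proof must reach all other profiles through consistency. It first shows that all Cobb–Douglas agents receive the same income and that their worst cases involve no trade. It then carries these facts along the CES family. Moving toward perfect complements bounds incomes from below, and moving toward perfect substitutes bounds them from above.

The closest characterizations of the Walrasian rule by consistency are those of Thomson (1988) and, for atomless economies, Thomson and Zhou (1993). Both assume that nobody is worse off than at equal division. The derivation of Walrasian outcomes from Nash implementability by Hurwicz (1979) likewise assumes individual rationality. Here that welfare bound is a conclusion. Ortega and Segal-Halevi (2022) show that the Nash product rule is non-obviously manipulable in cake-cutting, but do not characterize it. We know of no earlier characterization of the Walrasian rule, in finite classical economies, that rests on a truth-telling requirement and assumes neither such a bound nor absence of envy.

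## 2 Preliminaries

There are $\ell\ge 2$ commodities. For vectors, $t\circ x$ and $x/t$ are the componentwise product and quotient, $|x|=\sum_k x_k$, and $\|x\|=\max_k x_k$. Let $\mathbf 1=(1,\dots,1)$, $c=\mathbf 1/\ell$, and $\Delta=\{a\in\mathbb R^\ell_{++}:|a|=1\}$.

A preference $R$ on $\mathbb R^\ell_+$, with strict part $P$, is **classical** if it has a continuous, nondecreasing, quasi-concave representation $u$ and:

(a) on $\mathbb R^\ell_{++}$, $u$ is continuously differentiable with $\nabla u\gg0$;

(b) $x\ge y$, $x\neq y$, and $y\,P\,0$ imply $x\,P\,y$;

(c) for each $q\gg0$, the set $\{x:q\cdot x\le1\}$ has a unique best bundle $d(R,q)$, and $d(R,q)\gg0$.

The **demand** $d(R,\cdot)$ is then a homeomorphism of $\mathbb R^\ell_{++}$, with inverse $\pi(R,x)=\nabla u(x)/(x\cdot\nabla u(x))$.

For $a\in\Delta$ and $\rho\le1$, let
$$M_{\rho,a}(x)=\Big(\sum_k a_kx_k^\rho\Big)^{1/\rho}\ \ (\rho\ne0),\qquad M_{0,a}(x)=\prod_kx_k^{a_k},$$
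extended to the boundary by continuity. For $\rho<1$ this function represents a classical preference $C_{\rho,a}$, the **CES** preference with exponent $\rho$. Those with $\rho=0$ are **Cobb–Douglas**. We write $C=C_{0,c}$.

A **change of units** $t\gg0$ turns $R$ into the preference $R^t$ such that $(t\circ x)\,R^t\,(t\circ y)$ if and only if $x\,R\,y$. It preserves the CES family and the exponent, and it leaves each Cobb–Douglas preference unchanged. A set $\mathcal D$ of classical preferences is a **rich domain** if it contains all CES preferences and is closed under changes of units. Examples are the CES preferences, the homothetic classical preferences, and all classical preferences.

Let $\mathcal N$ be the family of nonempty finite subsets of $\mathbb N$, the set of potential agents. An **economy** $(R_N,\Omega)$ consists of a profile $R_N\in\mathcal D^N$, with $N\in\mathcal N$, and an endowment $\Omega\in\mathbb R^\ell_{++}$. An **allocation** is a list of bundles $(x_i)_{i\in N}$ adding up to $\Omega$. A **rule** $\varphi$ assigns one allocation to each economy.

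The first three properties are standard.

**Efficiency:** For each economy, no allocation Pareto dominates $\varphi(R_N,\Omega)$.

**Symmetry:** For each economy, $R_i=R_j$ implies that $\varphi_i(R_N,\Omega)$ and $\varphi_j(R_N,\Omega)$ are indifferent under $R_i$.

**Consistency:** If $x=\varphi(R_N,\Omega)$, $N'\subseteq N$, and $\sum_{j\in N'}x_j\gg0$, then $\varphi(R_{N'},\sum_{j\in N'}x_j)=x_{N'}$.

The next two say that the rule is not sensitive to small errors in measuring the endowment, or to the units in which it is measured. Continuity in preferences is not required.

**Continuity:** For each $R_N$, the function $\varphi(R_N,\cdot)$ is continuous.

**Unit invariance:** For each economy, each $t\gg0$, and each $i\in N$, $\varphi_i(R^t_N,t\circ\Omega)=t\circ\varphi_i(R_N,\Omega)$.

For the last two, fix $N$ and $i\in N$. The **option set** of the report $R_i$ at $\Omega$ is
$$O^\varphi(R_i,\Omega)=\{\varphi_i(R_i,R_{N\setminus\{i\}},\Omega):R_{N\setminus\{i\}}\in\mathcal D^{N\setminus\{i\}}\}.$$

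**Minimal guarantee:** There are $N$ with at least two agents, $i\in N$, and $(R_i,\Omega)$ such that $0\notin O^\varphi(R_i,\Omega)$.

A report $R_i'\in\mathcal D$ is a **manipulation** at $(R_i,\Omega)$ if $\varphi_i(R'_i,R_{N\setminus\{i\}},\Omega)\ P_i\ \varphi_i(R_i,R_{N\setminus\{i\}},\Omega)$ for some $R_{N\setminus\{i\}}$. The manipulation is **obvious** if for each $x'\in O^\varphi(R_i',\Omega)$ there is $x\in O^\varphi(R_i,\Omega)$ with $x'\,P_i\,x$.

**Non-obvious manipulability:** For no $N$, $i\in N$, and $(R_i,\Omega)$ is there an obvious manipulation.

If $u$ represents $R_i$, this property implies that, for each $R_i'\in\mathcal D$,
$$\inf_{x\in O^\varphi(R'_i,\Omega)}u(x)\ \le\ \inf_{x\in O^\varphi(R_i,\Omega)}u(x).\tag{1}$$
Otherwise some truthful outcome is worse than every outcome of $R_i'$, which makes $R_i'$ an obvious manipulation.

**Remark 1.** The definition is that of Arribillaga and Bonifacio (2023, 2024). Inequality (1) is the maximin strategy-proofness of Brams, Jones, and Klamler (2006). Troyan and Morrill (2020) compare best cases as well. Remarks 3 and 4 describe what happens under these two alternatives.

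We use one elementary fact about classical preferences.

**(F)** *If $p\ge0$, $p\cdot x>0$, and every bundle strictly preferred to $x$ costs at least $p\cdot x$, then $p\gg0$ and $x=d(R,p/(p\cdot x))$.*

Indeed, by continuity $x$ is best in its budget set. That set contains strictly positive bundles, so $x\,P\,0$, and (b) excludes a zero price.

By (F) and the second welfare theorem, an efficient allocation has a **supporting price** $p\gg0$, unique up to scale. Each $x_i$ is either $0$ or the strictly positive demand of agent $i$ at $p$ with **income** $p\cdot x_i$. Hence, under *efficiency* and *symmetry*, agents with the same preference receive the same bundle. An agent **can afford** $y$ if $p\cdot y\le p\cdot x_i$.

**Walrasian allocations from equal division, $W$:** For each economy,
$$W(R_N,\Omega)=\Big\{(d(R_i,q))_{i\in N}\ :\ q\gg0\ \text{ and }\ \sum_{i\in N}d(R_i,q)=\Omega\Big\}.$$

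This set is nonempty, by (F) and the existence of competitive equilibrium for continuous, convex, monotone preferences and strictly positive endowments (Arrow and Debreu, 1954). When it is a singleton in every economy, it defines the **Walrasian rule**.

## 3 Characterization

**Theorem 1.** *Let $\ell\ge2$ and let $\mathcal D$ be a rich domain. A rule $\varphi$ on $\mathcal D$ satisfies efficiency, symmetry, the minimal guarantee, consistency, non-obvious manipulability, continuity, and unit invariance if and only if $W(R_N,\Omega)=\{\varphi(R_N,\Omega)\}$ for each economy.*

*Proof.* Suppose first that $W=\{\varphi\}$. *Efficiency* is the first welfare theorem. *Symmetry*, the *minimal guarantee*, *consistency*, and *unit invariance* follow directly from the definition of $W$. By (F), the graph of $W(R_N,\cdot)$ is closed over $\Omega\gg0$, which gives *continuity*. Finally, equal division belongs to every option set, since all agents may make the same report, and a truthful agent can always afford it. So no manipulation is obvious.

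Conversely, let $\varphi$ satisfy the seven properties. Call a list $((R_i,x_i))_{i\in N}$ **selected** if $\sum_ix_i\gg0$ and $x=\varphi(R_N,\sum_ix_i)$. Changes of units preserve selected lists. By *continuity*, so do limits in which the preferences are fixed and the limiting total is strictly positive.

Steps 1–4 describe how selected lists can be modified. Steps 5–10 show that incomes are equal.

**Step 1: Renaming, repeating, or deleting entries of a selected list gives a selected list, and all bundles in a selected list are strictly positive.**

Take a selected list on $N$ with total $\Omega$. Take a second list, on $N'$, whose entries are copies of entries of the first and whose total is nonzero.

Suppose $N\cap N'=\emptyset$. Add agents to $N\cup N'$ until each member of $N$ appears the same number $m$ of times, and let the endowment be $m\Omega$. Copies receive equal bundles, so the members of $N$ receive $\Omega$ in total. By *consistency*, they receive their original bundles. By *consistency* again, the list on $N'$ is selected. If $N'$ meets $N$, pass first through a copy of $N$ disjoint from both.

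In particular, an option set depends on $N$ and $i$ only through the number $n$ of other agents. We write it $O_n(R,\Omega)$.

Now suppose a selected list has an entry $(R,0)$, and let $(S,y)$ be an entry with $y\gg0$. By the *minimal guarantee*, $0\notin O_n(R',\Omega)$ for some $n\ge1$, $R'$, and $\Omega$. The list formed by $(R,0)$ and $n$ copies of $(S,y)$ is selected, and a change of units $t$ makes its total $\Omega$. Every outcome of $R'$ is strictly positive, so $R'$ is an obvious manipulation at $(R^t,\Omega)$, a contradiction.

**Step 2: There is $K$ with the following property. Let $((R,x),(S,y))$ be selected, with supporting price $p$ and $|p|=1$. If $R=C$, then $y\le Kx$. If $R=C$ or $S=C$, then $p\cdot y\le K\|x\|$.**

There is $\bar x\gg0$ such that $C$ ranks every element of $O_1(C,\mathbf 1)$ weakly above $\bar x$. If there is a manipulation at $(C,\mathbf 1)$, it is not obvious, so one of its outcomes serves as $\bar x$. If there is none, $\bar x=\mathbf 1/2$ serves, because copying the other agent's report yields $\mathbf 1/2$.

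Let $\varepsilon=\prod_k\bar x_k$. Each $x\in O_1(C,\mathbf 1)$ satisfies $x\le\mathbf 1$ and $\prod_kx_k\ge\varepsilon$, so $x\ge\varepsilon\mathbf 1$. By *unit invariance*, reporting $C$ yields at least $\varepsilon\Omega$ in every two-agent economy. By (1), every agent in a two-agent economy finds their bundle at least as good as $\varepsilon\Omega$.

If $R=C$, we get $y\le x/\varepsilon$. If $S=C$, then $y_k=p\cdot y/(\ell p_k)\ge p\cdot y/\ell$ for each $k$. Since $x\,R\,\varepsilon y$, this gives $\|x\|\ge\varepsilon\,p\cdot y/\ell$. Take $K=\ell/\varepsilon$.

**Step 3: For each selected list and each $S\in\mathcal D$, there is $y$ such that appending $(S,y)$ gives a selected list.**

**Claim 1.** *Let $C$ be one of the preferences in $(R_N,S)$, and let $\Omega^n\to\Omega\gg0$. Consider the economy with $n$ copies of each member of $N$, one newcomer with preference $S$, and endowment $n\Omega^n$. Let $x^n_i$ and $y^n$ be the bundles assigned. Along a subsequence, $x^n\to\varphi(R_N,\Omega)$, $y^n$ converges, and the limit list is selected.*

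Let $p^n$ be the supporting price, with $|p^n|=1$. Since $x_i^n\le\Omega^n$, Step 2 shows that $p^n\cdot y^n$ is bounded. Pass to a subsequence with $p^n\to p$ and $x^n\to x$. Then
$$\sum_ip\cdot x_i=\lim_n\,p^n\cdot(\Omega^n-y^n/n)=p\cdot\Omega>0.$$
So $p\cdot x_i>0$ for some $i$, and (F) gives $p\gg0$. Hence $y^n$ is bounded, we may assume that it converges, and $\sum_ix_i=\Omega$. The limit list is selected. Deleting the newcomer shows that $x=\varphi(R_N,\Omega)$, which proves the claim.

To obtain Step 3, use Claim 1 with a constant sequence to append an agent with preference $C$. Use it again to append $S$, and then delete the first addition.

We refer to this operation as *adding $S$*. It does not change the supporting price.

**Step 4: Let one of $R,S\in\mathcal D$ be $C$. Suppose that for each $x\gg0$ there is a selected pair $((R,x),(S,y))$ in which $S$ has at least the income of $R$. Then $S$ has at least the income of $R$ in every selected pair with these preferences.**

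Let $y(x,m)=d(S,\pi(R,x)/m)$. This is the bundle of $S$ when $R$ consumes $x$ and the ratio of their incomes is $m$. Define
$$\Gamma(x)=\{m\ge1:((R,x),(S,y(x,m)))\text{ is selected}\}.$$
The correspondence $\Gamma$ has nonempty values and closed graph, and it is locally bounded by Step 2.

Its values are also convex. Let $m,m'\in\Gamma(x)$ and $m<m''<m'$. Consider $n$ agents with preference $R$, one with preference $S$, and endowment $nx+w$, where $w$ runs along the segment from $y(x,m)$ to $y(x,m')$. By Step 1 the income ratio is $m$ at one end and $m'$ at the other. By *continuity* it equals $m''$ at some $w^n$. Claim 1, with $\Omega^n=x+w^n/n$, gives $m''\in\Gamma(x)$.

Now let $((R,x^*),(S,y^*))$ be any selected pair. Take a closed ball $B\subset\mathbb R^\ell_{++}$ centered at $x^*$ and an upper bound $\bar m$ for $\Gamma$ on $B$. For large $n$, the correspondence
$$(x,m)\mapsto\{x^*+(y^*-y(x,m))/n\}\times\Gamma(x)$$
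maps $B\times[1,\bar m]$ into itself. By Kakutani's theorem it has a fixed point $(x,m)$, so that
$$nx+y(x,m)=nx^*+y^*\quad\text{and}\quad m\in\Gamma(x).$$
By Step 1, the two sides describe the allocation chosen in one and the same economy. Hence $(x,y(x,m))=(x^*,y^*)$, and the income ratio in this pair is $m\ge1$.

**Step 5: All Cobb–Douglas agents in a selected list have the same income.**

Suppose $C$ and $C_{0,a}$ form a selected pair, with incomes $1$ and $m$ at prices $q$. Their bundles are $c/q$ and $ma/q$. By *unit invariance*, the componentwise ratio of these bundles does not depend on the endowment. So $m$ is a number $\mu(a)>0$ that depends only on $a$, and $\mu(c)=1$.

Consider a selected list made of the entry $(C,c/q)$ and $n$ further entries with total $y$. Call $q\circ y$ their *spending vector*, and let $Z_n$ be the set of all such vectors. Spending vectors are unaffected by changes of units. Moreover $nc\in Z_n$, and $z\le nKc$ for each $z\in Z_n$ by Step 2. With $b=\mu(a)a$, we have
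$$O_n(C_{0,a},\Omega)=\Big\{\Omega\circ\frac b{b+z}\ :\ z\in Z_n\Big\}.\tag{2}$$
To see one inclusion, add $C$ to any economy in which the agent reports $C_{0,a}$. To see the other, take a list that generates $z$, add $C_{0,a}$, delete $C$, and change units to make the total $\Omega$.

Fix $a,a'\in\Delta$, and let $b=\mu(a)a$ and $b'=\mu(a')a'$. Put $L_n(b)=\max_{z\in\overline{Z_n}}\sum_ka_k\log(b_k+z_k)$, and let $z^n$ attain $L_n(b')$. Applied to the true preference $C_{0,a}$, (1) and (2) give
$$\sum_ka_k\log\frac{b'_k}{b_k}\ \le\ L_n(b')-L_n(b)\ \le\ \sum_ka_k\log\frac{b'_k+z^n_k}{b_k+z^n_k}.$$
Since $L_n(b')\ge\log(n/\ell)$ and $z^n/n$ is bounded, every coordinate of $z^n$ tends to infinity. The right side therefore tends to $0$, and
$$\log\mu(a')-\log\mu(a)\ \le\ \sum_ka_k\log\frac{a_k}{a'_k}\ \le\ \sum_k\frac{(a_k-a'_k)^2}{a'_k}.$$
Exchanging $a$ and $a'$ shows that $\log\mu$ has zero derivative everywhere on $\Delta$. Hence $\mu\equiv1$.

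From now on, let $Z$ be the closure of $Z_1$ and let
$$\kappa=\max_{z\in Z}|z|\ \ge1.$$
Thus $\kappa$ is the supremum of the income of any agent relative to that of an agent with preference $C$.

**Step 6: $\kappa a\in Z$ for each $a\in\Delta$.**

For $a,b\in\Delta$, let
$$F(a,b)=\max_{z\in Z}\sum_ka_k\log(1+z_k/b_k),\qquad G(a)=F(a,a).$$
By (1) and (2) with $n=1$, the function $F(a,\cdot)$ is minimized on $\Delta$ at $a$. The function $G$ is locally Lipschitz, so it is differentiable almost everywhere on $\Delta$.

Let $a$ be a point of differentiability, let $z$ attain $G(a)$, and put $x=a/(a+z)\in(0,1]^\ell$. The function $b\mapsto\sum_kb_k\log(1+z_k/b_k)$ lies below $G$ and touches it at $a$. Hence the gradient of $G$ along $\Delta$ is, up to a multiple of $\mathbf 1$,
$$(x_k-1-\log x_k)_{k=1}^\ell.\tag{3}$$

Suppose another maximizer gives the vector $x'$. The two vectors (3) differ by a multiple of $\mathbf 1$, and $s-\log s$ is strictly decreasing on $(0,1]$. So all coordinates of $x-x'$ have the same sign. But $\sum_ka_k\log x_k=-G(a)=\sum_ka_k\log x'_k$, and therefore $x=x'$.

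The maximizer is thus unique. By the envelope theorem for a maximum over a compact set attained at a single point (Danskin, 1966), $F(a,\cdot)$ is differentiable at $a$, with partial derivatives $x_k-1$. As $a$ is a minimizer on $\Delta$, all the $x_k$ are equal. Hence $z$ is proportional to $a$, and by (3) the gradient of $G$ along $\Delta$ vanishes at $a$.

It follows that $G$ is constant, say $G\equiv\log(1+\lambda)$, and that $\lambda a\in Z$ for almost every $a$. Since $Z$ is closed, this holds for every $a$, and so $\lambda\le\kappa$. For $z\in Z_1$ we have $G(z/|z|)\ge\log(1+|z|)$. Hence $\lambda=\kappa$.

**Step 7: In a two-agent economy, each agent finds their bundle at least as good as $\Omega/(1+\kappa)$. An agent with a CES preference can afford $\Omega/(1+\kappa)$.**

Call a preference *protected* if the first assertion holds for it in every two-agent economy.

**Claim 2.** *An agent with a protected CES preference $R$ can afford $\Omega/(1+\kappa)$ in every two-agent economy.*

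Fix $q\gg0$. Let $e=d(R,q)$ and $a=q\circ e\in\Delta$. By Step 6 and changes of units, there are selected pairs $((C,c/q),(S^j,y^j))$ with $y^j\to\kappa a/q=\kappa e$. Add $R$ to each of them. By homotheticity its bundle is $m_je$, where $m_j\le\kappa$, and we may assume that $m_j\to m$. The pair $((C,c/q),(R,me))$ is then selected.

Deleting $C$ and using protection, $m_je$ is at least as good as $(m_je+y^j)/(1+\kappa)$. In the limit, $m\ge(m+\kappa)/(1+\kappa)$, that is, $m\ge1$. Since $q$ was arbitrary, Step 4 shows that $R$ has at least the income of $C$ in every selected pair.

Now add $C$, with income $1$, to any two-agent economy containing $R$. The income of $R$ is at least $1$ and that of the other agent is at most $\kappa$. This proves the claim.

Write $O(S)=O_1(S,(1+\kappa)\mathbf 1)$. To show that all members of a class closed under changes of units are protected, it suffices to check that each member $S$ ranks all of $O(S)$ weakly above $\mathbf 1$. If $C_{\rho,a}$ is protected, Claim 2 says that
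$$\sum_ka_kx_k^{\rho-1}\le\sum_ka_kx_k^\rho\qquad\text{for each }x\in O(C_{\rho,a}),\tag{4}$$
because the supporting price is proportional to $(a_kx_k^{\rho-1})_k$.

By Step 5, a Cobb–Douglas agent has at least the share $1/(1+\kappa)$ of total income in a two-agent economy, and so is protected. Suppose all CES preferences with some exponent $\rho\le0$ are protected. For $x\in O(C_{\rho,a})$ we have $M_{\rho,a}(x)\ge1$, so the right side of (4) is at most $1$. Hence $M_{\rho-1,a}(x)\ge1$. An agent with preference $C_{\rho-1,a}$ may report $C_{\rho,a}$, so by (1) all CES preferences with exponent $\rho-1$ are protected.

By induction, for $\rho=0,-1,-2,\dots$, each $x\in O(C_{\rho,c})$ satisfies $M_{\rho-1,c}(x)\ge1$, and therefore
$$x\ge\ell^{-1/(1-\rho)}\,\mathbf 1.$$
Every agent can make these reports. Letting $\rho\to-\infty$ in (1) shows that every preference in $\mathcal D$ is protected. By Claim 2 the step is proved, and (4) holds for every $\rho<1$.

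**Step 8: For each $S\in\mathcal D$ and each $a\in\Delta$, $\inf_{x\in O(S)}a\cdot x\le1$.**

Fix $a$, and write $M_\rho=M_{\rho,a}$ and $\alpha=\min_ka_k$.

**Claim 3.** *For each $\rho\in[0,1)$ there is $r\in(\rho,1)$ such that every sequence $x^j$ in $O(C_{r,a})$ with $\limsup_jM_\rho(x^j)\le1$ converges to $\mathbf 1$.*

We first bound the sequence. If $\rho>0$, then $M_\rho(x)\ge\alpha^{1/\rho}\|x\|$. If $\rho=0$, require $r\le\alpha/4$. For $x\in O(C_{r,a})$ with $\|x\|\ge1$, inequality (4) gives $\alpha x_k^{r-1}\le\|x\|^r$. So $x_k\ge\alpha^2\|x\|^{-2r}$ for each $k$, and
$$M_0(x)\ge\alpha^2\|x\|^{\alpha-2r}\ge\alpha^2\|x\|^{\alpha/2}.$$
In both cases there is $T>1$, independent of $r$, such that $\|x^j\|\le T$ for large $j$.

Let $f(s)=\int_1^s\tau^{\rho-1}d\tau$ and $h(s)=f(s)-s^r+s^{r-1}$. Then $h(1)=0$ and
$$h'(s)=s^{r-2}g(s),\qquad\text{where } g(s)=s^{1+\rho-r}-rs-(1-r).$$
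The function $g$ is concave and $g(1)=0$. As $r\downarrow\rho$, $g(T)\to(1-\rho)(T-1)>0$, so we can choose $r$ with $g(T)>0$. Then $g<0$ on $(0,1)$ and $g>0$ on $(1,T]$. Thus $h$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,T]$. By (4), for large $j$,
$$0\le\sum_ka_kh(x^j_k)\le\sum_ka_kf(x^j_k)=f(M_\rho(x^j)).$$
The upper limit of the right side is at most $0$. Hence $x^j\to\mathbf 1$, which proves the claim.

Now define
$$J=\Big\{\rho\in[0,1]:\ \inf_{x\in O(S)}M_\rho(x)\le1\text{ for each }S\in\mathcal D\Big\}.$$
By (1), an exponent $\rho\in[0,1)$ belongs to $J$ whenever $\mathbf 1$ is in the closure of $O(C_{\rho,a})$. So $0\in J$ by (2) and Step 6. Next, let $\rho\in J$ with $\rho<1$, and take $r$ from Claim 3. The definition of $J$, applied to $S=C_{r,a}$, provides a sequence as in the claim. Hence $r\in J$.

Finally, for $0<\rho<r\le1$, the bound $\|x\|\le\alpha^{-1/\rho}M_\rho(x)$ gives $M_r\le\alpha^{1/r-1/\rho}M_\rho$. Therefore $J$ contains its supremum, which must be $1$. Since $M_1(x)=a\cdot x$, the step is proved.

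**Step 9: $\kappa=1$.**

Let $S\in\mathcal D$ and $a=\pi(S,\mathbf 1)\in\Delta$. By Step 8 there is a convergent sequence $x^j$ in $O(S)$ whose limit $x$ satisfies $a\cdot x\le1$. By Step 7, $S$ ranks $x$ weakly above $\mathbf 1$. Since $\mathbf 1$ is the unique demand of $S$ at $a$, we have $x=\mathbf 1$.

In the corresponding two-agent economies, the normalized supporting prices $p^j$ tend to $a$, and the bundle of the other agent tends to $\kappa\mathbf 1$. Add $C$, and call its bundle $y^j$. By Step 2 we may assume that $y^j\to y$. By the definition of $\kappa$,
$$p^j\cdot\big((1+\kappa)\mathbf 1-x^j\big)\le\kappa\,p^j\cdot y^j,$$
so $a\cdot y\ge1$. Thus $((S,\mathbf 1),(C,y))$ is a selected pair in which $C$ has at least the income of $S$.

This holds for every $S\in\mathcal D$. By changes of units, it holds with any strictly positive bundle in place of $\mathbf 1$. By Step 4, no agent ever has a higher income than $C$. Hence $\kappa=1$.

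**Step 10: Concluding.**

Take a selected list, add $C$, and scale the supporting price $q$ so that $C$ has income $1$. Let $(R,x)$ be any entry and let $m=q\cdot x$. By Step 9, $m\le1$.

Add the Cobb–Douglas preference with weights $q\circ x/m$. By Step 5 its income is $1$, so its bundle is $x/m$. Delete all entries except this one and $(R,x)$. By Step 7, $x\ R\ (x+x/m)/2$, so $m\ge1$. Hence all incomes in a selected list are equal, and $\varphi(R_N,\Omega)\in W(R_N,\Omega)$.

Finally, let $(d(R_i,q))_{i\in N}$ be any element of $W(R_N,\Omega)$. Start from the one-entry list $(C,c/q)$ and add the preferences $R_i$ one at a time. Each has income $1$ at $q$, and so receives $d(R_i,q)$. Deleting the first entry shows that this allocation is $\varphi(R_N,\Omega)$. $\square$

**Remark 2.** Enlarging an economy in order to turn a departure from the target rule into an obvious manipulation is the idea of Step 2 in Arribillaga and Bonifacio (2024). The replication argument in our Step 1 is standard for symmetric consistent rules (see Young, 1987). The second-order estimate in Step 5 follows the reasoning used for a continuum of tastes by Varian (1976) and Hammond (1979). Formula (2) has the form of the market game of Shapley and Shubik (1977).

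**Remark 3.** Apart from the end of Step 1 and the choice of $\bar x$ in Step 2, the proof uses non-obvious manipulability only through (1). Suppose that some report, for two agents and some endowment, always yields at least a fixed strictly positive bundle. Then (1) and unit invariance give both of those conclusions directly. With this stronger guarantee, Theorem 1 therefore holds for maximin strategy-proofness.

**Remark 4.** If best cases are compared too, as in Troyan and Morrill (2020), Theorem 1 yields an impossibility on every rich domain. Take two agents and $\Omega=\mathbf 1$. Under the Walrasian rule, a truthful agent with preference $C$ receives $x_k=1/(1+\ell z_k)$ for some $z\in\Delta$, so $\prod_kx_k\le1/(1+\ell)$. Let this agent instead report $C_{0,a}$ with $a_1>1/\ell$, against a Cobb–Douglas agent whose weight on commodity 1 is close to $1$. The product is then close to $a_1/(1+a_1)>1/(1+\ell)$.

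## 4 Existence and independence

A preference $R$ obeys the **law of demand for relative price changes** if
$$(q-q')\cdot\big(d(R,q)-d(R,q')\big)\le0$$
whenever $q-q'$ has both a positive and a negative coordinate. It obeys the law **strictly** if the inequality is strict for all such $q,q'$.

That a strict law of demand makes equilibrium unique is classical (Hildenbrand, 1983; Mas-Colell, 1991). Part (i) below is the converse we need. It is in the spirit of the aggregation results of Freixas and Mas-Colell (1987).

**Theorem 2.** *Let $\ell\ge2$ and let $\mathcal D$ be a rich domain.*

*(i) If a rule on $\mathcal D$ satisfies the properties of Theorem 1, then every preference in $\mathcal D$ obeys the law of demand for relative price changes.*

*(ii) If every preference in $\mathcal D$ obeys that law strictly, then such a rule exists.*

*Proof.* By Theorem 1, such a rule exists if and only if $W$ is always a singleton.

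(ii) Suppose $q\neq q'$ both clear the market with unit incomes. Then $(q-q')\cdot\Omega=0$, so $q-q'$ has coordinates of both signs. Summing the strict inequalities over the agents gives $0<0$.

(i) Let $v=q-q'$ have coordinates of both signs, and let $\delta=d(R,q)-d(R,q')$ for some $R\in\mathcal D$. Suppose $v\cdot\delta>0$. Define
$$E=\{d(C_{\rho,a},q)-d(C_{\rho,a},q'):\rho<0,\ a\in\Delta\}.$$
For $e\gg0$, the function $M_{\rho,c}(x/e)$ represents a CES preference, whose demand at $q$ tends to $e/(q\cdot e)$ as $\rho\to-\infty$. So the closure of $E$ contains
$$-\frac{v\cdot e}{(q\cdot e)(q'\cdot e)}\,e\qquad\text{for each }e\gg0.$$
In particular, it contains $0$.

The vector $-\delta$ lies in the interior of the convex cone generated by $E$. Otherwise there is $g\ne0$ with $g\cdot\delta\le0$ and $g\cdot w\le0$ for each $w\in E$. Then $(g\cdot e)(v\cdot e)\ge0$ for each $e\gg0$. Since the hyperplane $v\cdot e=0$ meets the open orthant, $g$ is a positive multiple of $v$. This contradicts $v\cdot\delta>0$.

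It follows that $E$ lies in no affine hyperplane. As $E$ is a smooth image of a connected open set, its tangent vectors span $\mathbb R^\ell$. By the inverse function theorem, the sums of $\ell$ elements of $E$ cover a ball, with center $w_0$ say.

Choose a positive integer $m$ such that $-m\delta-w_0=\sum_j\lambda_jw_j$, a finite sum with $\lambda_j\ge0$ and $w_j\in E$. For a large integer $s$, the vector
$$-sm\delta-\sum_j\lfloor s\lambda_j\rfloor w_j$$
is $s$ times a point of that ball. Hence $-sm\delta$ is a finite sum of elements of $E$.

Take the corresponding CES agents together with $sm$ agents with preference $R$. Their aggregate demand is the same at $q$ and at $q'$. With this aggregate as the endowment, $W$ has at least two elements. $\square$

**Corollary 1.** *Let $\ell\ge2$. On the CES domain, and on the domain of homothetic classical preferences, the Walrasian rule is the only rule with the properties of Theorem 1. On the domain of all classical preferences, no rule has them.*

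*Proof.* Let $R$ be homothetic, with a representation $u$ that is homogeneous of degree one, and let $V(q)=u(d(R,q))$. Scaling $d(R,q)$ into the budget set at $q'$ shows that $q'\cdot d(R,q)\ge V(q)/V(q')$. Hence
$$(q-q')\cdot\big(d(R,q)-d(R,q')\big)\le2-\frac{V(q)}{V(q')}-\frac{V(q')}{V(q)}\le0.\tag{5}$$
If the left side is zero, then $V(q)=V(q')$ and $q'\cdot d(R,q)=1$. The two demands then coincide, so $q=q'$. Thus Theorem 2(ii) applies.

For the second statement, let $x=\mathbf 1$, $x'=(1.2,4.4,\dots,4.4)$, and
$$q=\Big(0.9,\tfrac{0.1}{\ell-1},\dots,\tfrac{0.1}{\ell-1}\Big),\qquad q'=\Big(0.1,\tfrac{0.2}{\ell-1},\dots,\tfrac{0.2}{\ell-1}\Big).$$
Choose continuous, increasing, strictly concave functions $u_k$ on $\mathbb R_+$, smooth on $\mathbb R_{++}$, with $u_k'(0^+)=\infty$, $u_k'(x_k)=q_k$, and $u_k'(x_k')=q_k'/4$. Their sum represents a classical preference that demands $x$ at $q$ and $x'$ at $q'$. Since $(q-q')\cdot(x-x')=0.18>0$, Theorem 2(i) applies. $\square$

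On the two homothetic domains, the Walrasian rule is the one that maximizes the product of the agents' utilities, each taken homogeneous of degree one (Eisenberg, 1961).

The following rules on the CES domain show that none of the first five properties in Theorem 1 can be omitted. By (5), equilibrium on this domain is unique for any fixed positive incomes.

- Equal division satisfies all properties but *efficiency*.

- Give agent $i$ the income $2^i$ and choose the resulting equilibrium. The share of $\Omega$ proportional to an agent's income lies in each of that agent's option sets and is always affordable. So this rule satisfies all properties but *symmetry*.

- Let the agents who report the highest exponent divide $\Omega$ by the Walrasian rule, and give the others nothing. With two or more agents, $0$ lies in every option set, so no manipulation is obvious. This rule satisfies all properties but the *minimal guarantee*.

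- Choose the efficient allocation at which all agents are indifferent to a common multiple of $\Omega$ (Pazner and Schmeidler, 1978). Equal division lies in every option set and no truthful agent does worse, so no manipulation is obvious. The rule is not Walrasian: for $C$ and $C_{0,a}$ at $\Omega=\mathbf 1$, the Walrasian utilities tend to the different limits $(\ell+1)^{-1/\ell}$ and $\ell/(\ell+1)$ as $a_1\to1$. By Theorem 1, it satisfies all properties but *consistency*.

- Give income $2$ to Cobb–Douglas agents and income $1$ to all others, and choose the resulting equilibrium. By Theorem 1, this rule satisfies all properties but *non-obvious manipulability*.

We do not know whether *continuity* or *unit invariance* can be dropped from Theorem 1.
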